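# Capacity of Hopfield Networks with Multiple Reference Points under Arbitrary Local Learning Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—**We determine how much multiple reference points can increase the capacity of a Hopfield network with $N$ neurons and uniformly random patterns. Each weight may be any function of the activities of its two neurons and of $Q\ge1$ bipolar reference points, and these points may be chosen after seeing all the patterns. A fraction $p\ge 0$ of the stored bits may be unstable, while the median normalized stability must stay above a positive constant. We prove that, as $p+Q/N\to0$, the optimal capacity over all such rules is $(1+o(1))N/(2\ln\frac1{p+Q/N})$. Under this stability requirement, error-free storage of a linear number of patterns is therefore possible if and only if $Q$ is at least of order $N$. The upper bound also covers Hebbian unlearning with $Q$ dreams. For $p=0$ and $N^b\le Q\le N^{1-b}$, with $b>0$ fixed, the optimum is attained by Hebb's rule with half of the reference points learned and the other half unlearned.

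***Keywords*—**Associative memory, Hopfield network, Local learning, Network capacity, Reference points, Unlearning.

## I. Introduction

In Hopfield's associative memory [1], each weight is computed from the activities of the two neurons that it joins. With Hebb's rule, about $N/(4\ln N)$ random patterns can be stored without error [2], [3]. Weights computed from the whole pattern set can store a number proportional to $N$ [4], [5]. This raises the question of how much global information the synapses need in order to close the gap.

López-Rodríguez, Mérida-Casermeiro and Ortiz-de-Lazcano-Lobato [6] proposed supplying the network with $Q$ additional bipolar vectors, called reference points. They sought the capacity as a function of $Q$, and left open the problem of choosing the points optimally for the given patterns. Their formula for random points grows without bound in $Q$. However, its derivation adds the variances of terms that share the same patterns, and unbounded growth is excluded by Cover's count of threshold functions [7].

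Auxiliary states are also the basis of unlearning [8], in which states called dreams are subtracted from Hebb's matrix. Numerical studies show large gains in capacity [9], [10].

Earlier optimality results for local learning concern restricted families of rules without pattern-dependent side information. Dayan and Willshaw [11] optimized the signal-to-noise ratio of additive rules, and Palm [12] bounded their information capacity. Mazza [13] studied nonlinear functions of the Hebbian weight. Baldi and Sadowski [14] gave a general framework for locality. We know of no earlier bound that accounts for the number of optimally chosen auxiliary states under an arbitrary rule.

In this paper we optimize over both the rule and the reference points. Let a fraction $p$ of unstable bits be tolerated, and let the median normalized stability be bounded away from zero. For $Q\ge1$ and $p+Q/N\to0$, we prove that the capacity parameter $\alpha=K/N$ is

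$$\alpha=\frac{1+o(1)}{2\ln\dfrac{1}{p+Q/N}}. \tag{1}$$

Thus, to first order, one optimal reference point is worth as much as tolerating an extra error fraction $1/N$. The upper bound assumes no additivity, symmetry, continuity or boundedness of the rule.

Sec. II defines the model. Sec. III bounds the probability that a fixed rule succeeds, and Sec. IV constructs a small correction to Hebb's matrix. The capacity theorems and their consequences are in Sec. V, and Sec. VI lists open questions. Proofs are collected in the Appendix.

## II. The Model

### A. The Network

The network has real weights $w_{ij}$, with $w_{ii}=0$, and thresholds $\theta_i$. In state $V\in\{-1,1\}^N$, neuron $i$ updates to the sign of $\langle w_i,V\rangle-\theta_i$, where $w_i=(w_{ij})_j$.

The patterns $X^{(1)},\dots,X^{(K)}$ are independent and uniform in $\{-1,1\}^N$. They are the columns of a matrix $X=(X_{ik})$, whose row $x_i\in\{-1,1\}^K$ records the activity of neuron $i$. Hebb's matrix is $H_{ij}=\langle x_i,x_j\rangle$ for $i\neq j$, with $H_{ii}=0$.

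As in [4], the *stability* of bit $i$ of pattern $k$ is

$$\gamma_{ik}=\frac{X_{ik}\,(\langle w_i,X^{(k)}\rangle-\theta_i)}{\|w_i\|}, \tag{2}$$

with $\gamma_{ik}=0$ if $w_i=0$. The pair $(i,k)$ is an *error* if $\gamma_{ik}\le0$.

**Definition.** Let $p\ge0$ and $\kappa>0$. The network *$(p,\kappa)$-stores* the patterns if

1) there are at most $pNK$ errors, and
2) $\gamma_{ik}\ge\kappa$ for at least half of the pairs $(i,k)$.

For $p=0$, every pattern is a strict fixed point. Random errors in a cue perturb the input of neuron $i$ by an amount proportional to $\|w_i\|$, so condition 2) asks that the signal on a typical bit not be negligible against such noise. Sec. V shows that this condition cannot be dropped.

### B. Local Rules with Reference Points

**Definition.** A *local rule with $Q$ reference points* is a family of real functions $\varphi_{ij}$, fixed before the patterns are drawn, which gives the weights

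$$w_{ij}=\varphi_{ij}(x_i,x_j,O),\qquad O=(O^{(1)},\dots,O^{(Q)})\in(\{-1,1\}^N)^Q. \tag{3}$$

The reference points and the thresholds may depend on $X$ in any way.

The network of [6] is of this form. Its energy is a sum of terms $w_{i,j}F(V_i,V_j)$, where $w_{i,j}$ depends on $(x_i,x_j,O)$. Like any function of two bipolar variables, $F$ is a linear combination of $1,V_i,V_j,V_iV_j$, and its coefficients depend only on $O$. The last term gives a coupling of the form (3). The other terms, and the appended coordinates, contribute only constants and thresholds.

Unlearning is also of this form, with the dreams as reference points. More generally, $O$ can record any procedure in which each neuron broadcasts $Q$ bits. Rules that read postsynaptic fields, such as Storkey's [15], are covered only when those fields are counted among the broadcast bits.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{KL}$ for relative entropy. The letters $c,C$ denote positive absolute constants that may change between occurrences.

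## III. How Rarely a Fixed Rule Succeeds

There are $2^{QN}$ choices of reference points, so the upper bound requires a very small success probability for each choice. We attach nonnegative multipliers to the stability constraints, concentrated on the bits that Hebb's rule would get wrong. For any local rule, the weighted sum of the constraints then has negative mean, unless the law of the patterns is far from uniform in relative entropy.

The first lemma is a form of Marton's coupling inequality [16].

**Lemma 1.** Let $\nu$ be a law on $\{-1,1\}^n$ and let $\pi$ be the product of its marginals. There is a coupling of $\xi\sim\nu$ and $\xi'\sim\pi$ with

$$\mathbb E\,\big\|\mathbb E[\xi-\xi'\mid\xi']\big\|^2\le8\,\mathrm{KL}(\nu\|\pi).$$

For the next two lemmas, fix $0<\varepsilon\le1/100$ and assume

$$s=\sqrt{N/K},\qquad s_0(\varepsilon)\le s\le2\sqrt{\ln N}, \tag{4}$$

with $s_0(\varepsilon)$ sufficiently large. Since $N\ge e^{s^2/4}$, negative powers of $N$ are negligible against powers of $1/s$. Put $M=e^{(1+8\varepsilon)s^2/2}$.

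**Lemma 2.** Let $\xi\sim\nu$ and $\pi$ be as in Lemma 1, and suppose that $m=\mathbb E\xi$ satisfies $\|m\|^2\le s^{-12}N$. For at most $t$ indices $i$, let $a_i,v_i\in\mathbb R^n$ satisfy

$$\|a_i\|\le2,\quad \big|\|v_i\|^2-1\big|\le\frac\varepsilon2,\quad \|v_i\|_\infty\le2N^{-1/3},\quad \sum_jv_{ij}^4\le\frac{40}N.$$

Suppose that the matrix with rows $v_i$ has norm at most $5s$. Then there are numbers $\beta_i\in[(1+\varepsilon/2)s,(1+\varepsilon)s]$ and random variables $\lambda_i\ge0$, generated from $\xi$ and independent randomness, such that $\mathbb E\lambda_i=1$, $\mathbb E\lambda_i^2\le M$, and

$$\sum_i\mathbb E[(\lambda_i-1)\langle a_i,\xi\rangle]\le-\sum_i\beta_i\langle a_i,v_i\rangle+\frac{Ct}{s^2}+\sqrt{Mt\,\mathrm{KL}(\nu\|\pi)}. \tag{5}$$

**Definitions.** Put $u_{ij}=H_{ij}/\sqrt{NK}$. The matrix $X$ is *regular* if $\|X\|\le2\sqrt N$ and, for every $i$,

$$\Big|\sum_kX_{ik}\Big|\le KN^{-1/3},\quad \|u_i\|_\infty\le N^{-1/3},\quad \big|\|u_i\|^2-1\big|\le N^{-1/5},\quad \sum_ju_{ij}^4\le\frac4N.$$

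A *scheme* consists of the following data, all fixed in advance:

1) indices $\sigma(i)$ and functions giving weights $w_{ij}=\varphi_{ij}(x_i,x_{\sigma(i)},x_j)$, with $w_{ii}=0$;
2) thresholds with $|\theta_i|\le9s$;
3) sets $D_i\subset\{1,\dots,K\}$ with $|D_i|\le e^{-s^2/4}K$.

The extra argument $x_{\sigma(i)}$ will be used to normalize the weights. Put $y_{ik}=X_{ik}(\langle w_i,X^{(k)}\rangle-\theta_i)$. The scheme *succeeds* if $X$ is regular and

$$\|w_i\|\le1\ \text{ for all }i,\qquad y_{ik}\ge-\frac1N\ \text{ for all }i\text{ and }k\notin D_i,\qquad \frac1{NK}\sum_{i,k}y_{ik}\ge\frac1s .$$

**Lemma 3.** Under (4), $X$ is regular with probability tending to 1 as $N\to\infty$. Moreover, every scheme succeeds with probability at most

$$\exp\big(-N^2e^{-(1+9\varepsilon)s^2/2}\big). \tag{6}$$

## IV. How to Correct Hebb's Matrix

Below the load (1), Hebb's rule leaves few bits with a weak signal. We repair all of them with a small symmetric matrix. The tool is a matrix version of Kashin's representation (see [17]), which spreads a correction evenly over the neurons.

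**Lemma 4.** There is $c_0>0$ such that, for $K\le c_0N$, the following holds with probability tending to 1. All singular values of $X$ lie in $[\sqrt N/2,\,2\sqrt N]$. For every matrix $F$ with $K$ columns, there is a $K\times N$ matrix $Y$ such that $YX=I$, $\|Y\|\le2/\sqrt N$, and every column of $FY$ has norm at most $C\|F\|_F/N$.

**Lemma 5.** Let $0<\varepsilon<1$, let $1/N\le\rho\le\rho_0(\varepsilon)$ with $\rho_0(\varepsilon)$ sufficiently small, and let $K\le(1-\varepsilon)N/(2\ln(1/\rho))$. Put

$$W^0=H/N,\qquad\delta=\varepsilon/20,\qquad r^2=\rho^{1+\varepsilon/2}+(\ln N)/N.$$

With probability tending to 1, the following hold.

1) $X_{ik}(W^0X)_{ik}\ge2\delta$ for all but at most $\delta^{-2}NK\rho^{1+\varepsilon/4}$ pairs.
2) There is an $N\times N$ matrix $A$ with $A^TX=0$ and $\|A\|_F^2\le CK\rho^{1+\varepsilon/4}$, whose rows and columns have norm at most $Cr$, such that the off-diagonal part $\Delta$ of $A+A^T$ satisfies

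$$X_{ik}\big((W^0+\Delta)X\big)_{ik}\ge2\delta\quad\text{for all }i,k. \tag{7}$$

## V. Capacity of the Network

In the following results $N\to\infty$, and $K$, $Q$, $p$ and the rule may depend on $N$.

**Theorem 1.** For every $0<\varepsilon<1$ and $\kappa>0$ there is $\rho_0>0$ such that the following holds whenever $Q\ge1$, $p\ge0$ and $\rho=p+Q/N\le\rho_0$.

a) Let $K\ge(1+\varepsilon)\dfrac N{2\ln(1/\rho)}$. For every local rule with $Q$ reference points, the probability that some choice of reference points and thresholds $(p,\kappa)$-stores the patterns tends to 0.

b) Let $K\le(1-\varepsilon)\dfrac N{2\ln(1/\rho)}$. There is a local rule with $Q$ reference points and symmetric weights for which this probability tends to 1. The thresholds can be zero, and $\gamma_{ik}\ge\kappa$ can be required of all but at most $pNK$ pairs.

By the last assertion, the error-free capacity is the same whether stability $\kappa$ is demanded of half of the bits or of all of them.

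The rule in b) is obtained by random coding, and its reference points are found by exhaustive search. When $Q$ is a power of $N$, a much simpler rule is optimal. Its points come from convex programming and a sampling argument of Maurey's type [18], and each synapse reads only its own two coordinates of them.

**Theorem 2.** Fix $0<\varepsilon<1$ and $0<b<1/2$. Let $Q$ be even, $N^b\le Q\le N^{1-b}$, and $K\le(1-\varepsilon)N/(2\ln(N/Q))$. There is $\eta=\eta(N,Q,\varepsilon)$ such that, with probability tending to 1, some reference points make the network

$$w_{ij}=\sum_{k=1}^KX_{ik}X_{jk}+\eta\sum_{q=1}^Q(-1)^qO_i^{(q)}O_j^{(q)}\quad(i\ne j),\qquad\theta_i=0, \tag{8}$$

satisfy $\gamma_{ik}\ge c\,\varepsilon\sqrt{b\ln N}$ for all $i,k$.

Theorem 1 has two immediate consequences, both for fixed $\kappa>0$.

**Corollary 1.** Local rules can $(0,\kappa)$-store a number of patterns proportional to $N$ if and only if $Q=\Omega(N)$. In particular, unlearning with predetermined rates needs $\Omega(N)$ dreams to do so, however the dreams are selected.

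The same holds for pattern-dependent rates specified by at most $N$ bits each, since these fit into $Q$ further reference points.

**Corollary 2.** If $1\le Q\le pN$, the optimal capacity parameter is $(1+o(1))/z_p^2$ as $p\to0$, where $z_p$ is the standard Gaussian $p$-quantile. Hebb's rule attains this value without using the reference points.

This follows from $z_p^2\sim2\ln(1/p)$ and the first case in the proof of Theorem 1b). Under a small bit-error criterion such as that of [6], at most $pN$ reference points therefore bring no first-order gain.

**Remark.** Without condition 2), $O(\ln N)$ reference points would make $cN$ patterns strict fixed points. By Lemma 4, the projector onto the span of the patterns has diagonal entries at most $4K/N\le1/2$. Projecting a Gaussian vector onto the orthogonal complement gives, with positive probability, a vector $v$ with $N^{-2}\le|v_i|\le N$ for all $i$. Round it to multiples of $N^{-4}$, encode it in $O$, and put $w_{ij}=-v_iv_j$. Then $|\langle v,X^{(k)}\rangle|\le N^{-3}<|v_i|$, so

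$$X_{ik}\langle w_i,X^{(k)}\rangle=v_i^2-v_iX_{ik}\langle v,X^{(k)}\rangle>0.$$

This network fixes every state sufficiently close to one hyperplane. Condition 2) excludes such degenerate solutions.

## VI. Conclusions and Future Work

For random patterns stored with nonvanishing median stability, the best capacity obtainable from $Q\ge1$ reference points is given by (1) when $p+Q/N$ is small. Error-free storage at a linear load requires a constant number of global bits per synapse, whatever each synapse computes from its own two neurons.

Three questions remain open here:

1) What is the exact capacity when $p+Q/N$ is a fixed constant?
2) Does the particular similarity function of [6] attain (1) with optimal reference points?
3) How many reference points are needed to remove the spurious states as well?

## Appendix

Besides the inequalities of Hoeffding, Bernstein, Pinsker and Efron–Stein, we use three standard facts.

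**(F1)** An $m\times n$ matrix with independent centered entries bounded by 1 has norm at most $C(\sqrt m+\sqrt n+z)$ with probability at least $1-2e^{-z^2}$. If the entries are uniform signs and $m\ge n$, then with the same probability all singular values are within $C(\sqrt n+z)$ of $\sqrt m$ [19, Thms. 4.4.5 and 4.6.1].

**(F2)** A convex 1-Lipschitz function of independent signs exceeds its mean by $z$ with probability at most $e^{-z^2/8}$ [20, Thm. 6.10].

**(F3)** Under a centered Gaussian law, a symmetric convex set and a symmetric slab are nonnegatively correlated [21].

### Proof of Lemma 1

Generate the coordinates in order. Given the past, couple $q_j=\nu(\xi_j=\cdot\mid\xi_{<j})$ and $\pi_j$ maximally. Then $\xi'_{>j}$ is independent of $(\xi_{\le j},\xi'_{\le j})$, so $\mathbb E[\xi_j-\xi_j'\mid\xi']=\mathbb E[\xi_j-\xi_j'\mid\xi'_{\le j}]$. Conditioning also on $\xi_{<j}$ can only increase the mean square, which is therefore at most

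$$4\,\mathbb E\sum_{x:\,\pi_j(x)>0}\pi_j(x)\Big(1-\frac{q_j(x)}{\pi_j(x)}\Big)_+^2\le8\,\mathbb E\,\mathrm{KL}(q_j\|\pi_j).$$

Here we used $z\ln z-z+1\ge(1-z)_+^2/2$. Sum over $j$ and apply the chain rule. ∎

### Proof of Lemma 2

Take $\xi'$ from Lemma 1. Put $\beta=(1+\varepsilon)s$, $z_0=(1+2\varepsilon)\beta$ and $U_i=-\langle v_i,\xi'-m\rangle$. Let $\psi(z)=e^{\beta z}$ for $z\le z_0$, continued along its tangent for $z>z_0$. Then $\psi$ is convex, $\psi(z)\le e^{\beta z}$, and $\psi'(z)=\beta e^{\beta\min(z,z_0)}\le\beta\psi(z)$. Define

$$\lambda_i=\frac{\psi(U_i)}{\mathbb E\psi(U_i)},\qquad\beta_i=\frac{\mathbb E\psi'(U_i)}{\mathbb E\psi(U_i)}.$$

*Step 1: one multiplier.* By Cauchy–Schwarz,

$$\sum_jv_{ij}^2m_j^2\le(40/N)^{1/2}\|m\|\le Cs^{-6}, \tag{9}$$

so $\operatorname{Var}U_i\ge1-\varepsilon$. The logarithm of the moment generating function of $U_i$ has second derivative at most $\|v_i\|^2\le1+\varepsilon$. Its third derivative has modulus at most $C\sum_j|v_{ij}|^3\le CN^{-1/3}$. Hence

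$$Z_i:=\mathbb Ee^{\beta U_i}\ge e^{(1-\varepsilon)\beta^2/2-1}.$$

Under the law tilted by $e^{\beta U_i}/Z_i$, the variable $U_i$ has mean at most $(1+\varepsilon)\beta$ and variance at most 2. It thus exceeds $z_0$ with probability at most $2/(\varepsilon\beta)^2\le\varepsilon/4$. Consequently, both $\mathbb E\psi(U_i)$ and $\mathbb E\psi'(U_i)/\beta$ lie in $[(1-\varepsilon/4)Z_i,Z_i]$. This gives $(1+\varepsilon/2)s\le\beta_i\le\beta$, and also

$$\frac{\mathbb E[\psi'(U_i)^2]}{(\mathbb E\psi(U_i))^2}\le\frac{\beta^2e^{\beta z_0}}{\mathbb E\psi(U_i)}\le M_0:=C\beta^2e^{(1+5\varepsilon)\beta^2/2}.$$

Since $(1+5\varepsilon)(1+\varepsilon)^2\le1+7.2\varepsilon$, we have $6400s^2M_0\le M$ for large $s_0$.

*Step 2: joint fluctuations.* For convex $f$, the Efron–Stein inequality gives $\operatorname{Var}f(\xi')\le4\,\mathbb E\|\nabla f(\xi')\|^2$. If all $d_i\ge0$, then $f=\sum_id_i\lambda_i$ is convex in $\xi'$. The operator norm assumption gives $\mathbb E\|\nabla f\|^2\le25s^2M_0\|d\|^2$. Splitting an arbitrary $d$ into its positive and negative parts, we obtain

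$$\operatorname{Var}\Big(\sum_id_i\lambda_i\Big)\le200s^2M_0\|d\|^2.$$

In particular, $\mathbb E\lambda_i^2\le M$. Taking $d_i=a_{ij}$ and summing over $j$ gives

$$\mathbb E\Big\|\sum_i(\lambda_i-1)a_i\Big\|^2\le800s^2M_0t\le Mt/8.$$

The $\lambda_i$ are functions of $\xi'$. Conditioning on $\xi'$ and using Lemma 1, we get

$$\sum_i\mathbb E[(\lambda_i-1)\langle a_i,\xi-\xi'\rangle]\le\sqrt{Mt\,\mathrm{KL}(\nu\|\pi)}. \tag{10}$$

*Step 3: the main term.* By independence,

$$\operatorname{Cov}(\lambda_i,\xi_j')=\tfrac12(1-m_j^2)\,\mathbb E\big[\lambda_i|_{\xi_j'=1}-\lambda_i|_{\xi_j'=-1}\big].$$

The function $\ln\psi'$ is $\beta$-Lipschitz. By the mean value theorem, the right side is $-(1-m_j^2)v_{ij}\beta_i(1+O(sN^{-1/3}))$. Multiply by $a_{ij}$, sum over $j$, and use Cauchy–Schwarz and (9):

$$\mathbb E[(\lambda_i-1)\langle a_i,\xi'\rangle]=-\beta_i\langle a_i,v_i\rangle+O(s^{-2}).$$

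Together with (10), this proves (5). ∎

### Proof of Lemma 3

The bound on $\|X\|$ follows from (F1), and the next two regularity conditions follow from Hoeffding's inequality. Given $x_i$, the variables $H_{ij}/\sqrt K$, $j\ne i$, are independent. They have second moment 1, fourth moment at most 3, and bounded moments of every fixed order. Markov's inequality with fourth moments shows that the last two conditions fail for a given $i$ with probability $O(N^{-6/5})$. This proves the first assertion.

Now let the success probability be $e^{-B}>0$, and put $t=\lfloor s^{-18}K\rfloor$. We may assume $B\le tN$, since otherwise (6) holds. *From here on, $X$ is conditioned on success.*

Write $\bar y_i=K^{-1}\sum_ky_{ik}$. Regularity and $|\theta_i|\le9s$ give $K^{-1}\sum_ky_{ik}^2\le(11s)^2$. It follows that

$$\frac1K\sum_{k\in D_i}|y_{ik}|\le s^{-2},\qquad-2s^{-2}\le\bar y_i\le11s. \tag{11}$$

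Summing the definition of $y_{ik}$ over $k$ gives

$$\bar y_i=s\langle w_i,u_i\rangle+O(sN^{-1/3}). \tag{12}$$

Choose a set $I$ of $t$ neurons with $\bar Y:=t^{-1}\sum_{i\in I}\mathbb E\bar y_i\ge1/s$. Let $J$ be the complement of $I\cup\sigma(I)$.

*Step 1: revealing rounded weights.* Put $h=s^{-3}N^{-1/2}$. For $i\in I$ and $j\in J$, round $w_{ij}$ and $u_{ij}$ by $z\mapsto h\lfloor z/h+\omega\rfloor$, with an independent uniform $\omega\in[0,1)$ for each entry. Call the results $\hat w_{ij}$ and $\hat u_{ij}$. Given $X$, the rounding errors are independent and centered, and each lies in an interval of length $h$.

Let $\mathcal F$ consist of all the $\omega$'s, the rows of $X$ outside $J$, and the matrices $\hat w,\hat u$. Put $\xi^k=(X_{jk})_{j\in J}$ and $\mathcal G_k=(\mathcal F,\xi^1,\dots,\xi^{k-1})$. Let $\nu_k$ be the conditional law of $\xi^k$ given $\mathcal G_k$. Let $m_k$ be its mean and $\pi_k$ the product of its marginals.

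Given the $\omega$'s and the rows outside $J$, column $j$ of $(\hat w,\hat u)$ depends only on $x_j$. Under the *unconditioned* law of $X$, the rows in $J$ therefore remain independent given $\mathcal G_k$, and $\xi^k$ has a product law. (This is the rectangle property used in communication complexity.) Among product laws, $\pi_k$ minimizes $\mathrm{KL}(\nu_k\|\cdot)$. Conditioning on success has relative entropy $B$, so the chain rule gives

$$\sum_k\mathbb E\,\mathrm{KL}(\nu_k\|\pi_k)\le B. \tag{13}$$

*Step 2: the remaining bits are nearly unbiased.* An integer random variable $Z$ has entropy at most $1+\mathbb E|Z|$, by comparison with the law proportional to $e^{-|z|}$. Since $\sum_j(|w_{ij}|+|u_{ij}|)\le3\sqrt N$, the pair $(\hat w,\hat u)$ has entropy at most $Cs^3tN$. The conditional entropy of the rows in $J$ given $\mathcal F$ is thus at least $|J|K\ln2-B-Cs^3tN$. By the chain rule, subadditivity of entropy and Pinsker's inequality,

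$$\frac1K\sum_k\mathbb E\|m_k\|^2\le\frac{2(B+Cs^3tN)}K\le Cs^{-15}N.$$

The $I\times J$ block of $u$ has norm at most $\|X\|^2/\sqrt{NK}=4s$. By (F1), $\|\hat u\|\le5s$ except with probability $2e^{-N}$.

Call $k$ *good* if $\|m_k\|^2\le s^{-12}N$ and $\|\hat u\|\le5s$. This event is determined by $\mathcal G_k$, and

$$\frac1K\sum_k\mathbb P(k\text{ is not good})\le Cs^{-3}. \tag{14}$$

*Step 3: upper bound on the weighted constraints.* For good $k$, apply Lemma 2 conditionally on $\mathcal G_k$ to the indices $i\in I$ with $k\notin D_i$, taking

$$a_i=X_{ik}\hat w_i,\qquad v_i=X_{ik}\hat u_i.$$

Its hypotheses follow from regularity. Indeed, rounding moves each entry by at most $h$ and each row by at most $s^{-3}$, while $\sum_{j\notin J}u_{ij}^2\le(8t/N)^{1/2}\le Cs^{-10}$. Call the multipliers $\lambda_{ik}$, and set $\lambda_{ik}=1$ in all other cases.

The same estimates and (12) give $\langle a_i,v_i\rangle=\bar y_i/s+O(s^{-3})$. By (11),

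$$\beta_i\langle a_i,v_i\rangle\ge(1+\varepsilon/2)\bar y_i-Cs^{-2}.$$

Let $\hat y_{ik}$ be $y_{ik}$ with $w_{ij}$ replaced by $\hat w_{ij}$ for $j\in J$. Then $\mathbb E\hat y_{ik}=\mathbb Ey_{ik}$, and $\hat y_{ik}-\langle a_i,\xi^k\rangle$ is determined by $\mathcal F$. Also $\mathbb E[\lambda_{ik}\mid\mathcal G_k]=1$, so (5) bounds $\sum_i\mathbb E[(\lambda_{ik}-1)\hat y_{ik}\mid\mathcal G_k]$.

By (11), (14) and the bound on $|D_i|$, the pairs to which Lemma 2 was not applied contribute $O(s^{-2})$ to the average of $\bar y_i$. Using (13) and Jensen's inequality, we obtain

$$S:=\frac1{tK}\sum_{i\in I}\sum_k\mathbb E[\lambda_{ik}\hat y_{ik}]\le-\frac\varepsilon2\bar Y+\frac C{s^2}+\sqrt{\frac{MB}{tK}}. \tag{15}$$

*Step 4: lower bound.* Put $e_{ik}=\hat y_{ik}-y_{ik}$. Hoeffding's inequality gives $\mathbb P(|e_{ik}|>z)\le2e^{-2s^6z^2}$, and hence $\mathbb E(|e_{ik}|-2s^{-2})_+^2\le e^{-8s^2}$. For $k\notin D_i$ we have $y_{ik}\ge-1/N$, so Cauchy–Schwarz gives

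$$\mathbb E[\lambda_{ik}\hat y_{ik}]\ge-\frac1N-\frac2{s^2}-\sqrt{Me^{-8s^2}}\ge-\frac C{s^2}.$$

The pairs with $k\in D_i$ have $\lambda_{ik}=1$, and by (11) they contribute at least $-s^{-2}$ to $S$. Thus $S\ge-Cs^{-2}$.

Since $\bar Y\ge1/s$, comparison with (15) yields, for large $s_0$,

$$B\ge\frac{\varepsilon^2tK}{16s^2M}\ge N^2e^{-(1+9\varepsilon)s^2/2}.\qquad∎$$

### Proof of Lemma 4

Apply (F1) with $z$ a small multiple of $\sqrt N$, and take a union bound over sets of deleted rows. For small constants $c_0,c_1$, with probability tending to 1, we get $\|X\|\le2\sqrt N$, and deleting any set of at most $c_1N$ rows leaves the least singular value at least $\sqrt N/2$.

Let $\mathcal Y$ be the compact convex set of left inverses of $X$ with norm at most $2/\sqrt N$. Given a probability vector $d\in\mathbb R^N$, delete the rows with $d_j>1/(c_1N)$. The pseudo-inverse of the remaining matrix, padded with zero columns, is some $Y\in\mathcal Y$. Writing $(FY)^j$ for column $j$, it satisfies

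$$\sum_jd_j\|(FY)^j\|^2\le\frac{\|FY\|_F^2}{c_1N}\le\frac{4\|F\|_F^2}{c_1N^2}.$$

The left side is convex in $Y$ and linear in $d$. By the minimax theorem, one $Y\in\mathcal Y$ satisfies the final bound for all $d$. ∎

### Proof of Lemma 5

Put $L=\ln(1/\rho)$, $K_1=(1-\varepsilon)N/(2L)$ and $q=\rho^{1+\varepsilon/2}$. We have

$$X_{ik}(W^0X)_{ik}=1-\frac1N+X_{ik}n_{ik},\qquad n_{ik}=\frac1N\sum_{j\ne i}\sum_{l\ne k}X_{il}X_{jl}X_{jk}.$$

Define the matrix of required corrections by $\Xi_{ik}=X_{ik}\big(3\delta-X_{ik}(W^0X)_{ik}\big)_+$. For large $N$,

$$|\Xi_{ik}|\le\zeta_{ik}:=(|n_{ik}|-1+4\delta)_+ .$$

*Step 1: size of $\Xi$.* Given the other rows, $n_{ik}$ is a linear form in $x_i$. Given the other columns, it is a linear form in $X^{(k)}$. In both cases, the sum of the squared coefficients is a sum of independent subexponential variables with total mean at most $K/N$. Since $L\le\ln N$, Bernstein's inequality shows that all these sums are at most $(1+\delta)K_1/N$ with probability tending to 1.

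When this bound holds, Hoeffding's inequality gives the conditional estimate

$$\mathbb P(|n_{ik}|>z)\le2\exp\Big(-\frac{z^2L}{(1+\delta)(1-\varepsilon)}\Big).$$

It also holds unconditionally, because $Nn_{ik}$ is a sum of fewer than $NK$ independent signs. Since $(1-4\delta)^2\ge(1+\varepsilon/2)(1+\delta)(1-\varepsilon)$, integration gives $\mathbb E\zeta_{ik}^2\le q$ in each case.

If the other rows form a matrix of norm at most $2\sqrt N$, the norm of row $i$ of $\zeta$ is a convex 4-Lipschitz function of $x_i$. The analogous statement holds for columns. By (F2), with probability tending to 1, all rows and columns of $\Xi$ have norm at most

$$\sqrt{Nq}+C\sqrt{\ln N}\le C\sqrt N\,r.$$

Moreover, with probability tending to 1,

$$\|\Xi\|_F^2\le NK\rho^{1+\varepsilon/4}. \tag{16}$$

For $\rho\ge N^{-1/2}$ this follows by summing over the columns, and otherwise from Markov's inequality. Assertion 1) follows from (16).

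*Step 2: a symmetric correction.* For each column $\Xi^k$, apply Lemma 4 to $F=(\Xi^k)^TX$ and put $Z^k=(FY)^T$. Then

$$X^TZ^k=X^T\Xi^k,\qquad\|Z^k\|_\infty\le C\|\Xi^k\|/\sqrt N\le Cr.$$

The matrix $\Xi'=\Xi-Z$ therefore satisfies $X^T\Xi'=0$. Its rows have norm at most $C\sqrt N r$, and $\|\Xi'\|_F\le C\|\Xi\|_F\le CNr$.

Apply Lemma 4 again, with $F=\Xi'$, and put $A=\Xi'Y$. Then $AX=\Xi'$ and $A^TX=0$, and the stated norm bounds hold. Thus $(A+A^T)X=\Xi-Z$. Erasing the diagonal of $A+A^T$ changes each entry of this product by at most $2\max_i|A_{ii}|\le Cr$. The left side of (7) is at least $3\delta-Cr\ge2\delta$. ∎

### Proof of Theorem 1

*Part a).* We first reduce to $K'=\lceil(1+\varepsilon)N/(2\ln(1/\rho))\rceil$ patterns. Suppose a network $(p,\kappa)$-stores $K\ge K'$ patterns, and select $K'$ of them at random. By the inequalities of Markov and Chebyshev, with probability at least $1/3$ the following holds:

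$(*)$ the selected patterns have at most $2pNK'$ errors, and at least a third of their bits have stability at least $\kappa$.

Fixing the selection and the unselected patterns leaves a local rule for $K'$ random patterns. It therefore suffices to take $K=K'$ and to bound, uniformly over rules, the probability that $(*)$ can be achieved.

Now $\rho\le e^{-(1+\varepsilon)s^2/2}$. Since $\rho\ge1/N$, condition (4) holds with $\varepsilon/100$ in place of $\varepsilon$ if $\rho_0$ is small. Suppose that $X$ is regular and that some $O$ and $\theta$ achieve $(*)$. We construct a successful scheme.

Discard each neuron with more than $e^{-s^2/4}K$ errors, by setting its row of weights and its threshold to zero and taking $D_i=\emptyset$. At most $2pe^{s^2/4}N\le N/12$ neurons are discarded.

For every other neuron $w_i\neq0$. Let $D_i$ be its set of errors, let $\sigma(i)$ maximize $|w_{ij}|$ over $j$, and put $n_i=\lceil\|w_i\|/|w_{i\sigma(i)}|\rceil\le N$. Divide $w_i$ and $\theta_i$ by $n_i|w_{i\sigma(i)}|$. The new row has norm in $[1/2,1]$. For fixed $O$, $\sigma(i)$ and $n_i$, its entries are functions of $(x_i,x_{\sigma(i)},x_j)$, which we define as zero when the denominator vanishes.

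After this division, $|\theta_i|\le8s$. Indeed, regularity implies that at most $K/16$ patterns have $|\langle w_i,X^{(k)}\rangle|>8s$, and that each sign occurs at least $K/3$ times in $x_i$. A larger threshold would thus cause more than $K/4$ errors. Round $\theta_i$ to a multiple of $1/N$.

We now have $y_{ik}\ge-1/N$ for $k\notin D_i$, and $y_{ik}\ge\kappa/2-1/N$ for at least a quarter of all pairs. The first bound in (11) uses only regularity and the bounds on $w_i$, $\theta_i$ and $D_i$. Hence the average of $y_{ik}$ is at least $\kappa/8-1/N-s^{-2}\ge1/s$, and the scheme succeeds.

The scheme is specified by $O$, the discarded set, the numbers $\sigma(i),n_i,\theta_i$, and a set of at most $2\rho NK$ errors. The number of possible schemes is at most

$$2^{QN}\,N^{CN}\,\Big(\frac e{2\rho}\Big)^{2\rho NK}\le\exp\big(CN^2\rho\ln(1/\rho)\big),$$

where we used $\rho\ge Q/N\ge1/N$. By Lemma 3 with $\varepsilon/100$, each succeeds with probability at most $\exp(-N^2\rho^{1-\varepsilon/4})$. For small $\rho_0$, the union of these events has probability at most $e^{-N/2}$. The probability that $X$ is not regular also tends to 0, which proves a).

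*Part b).* Use the notation of Lemma 5, with $L=\ln(1/\rho)$, and assume the conclusions of Lemmas 4 and 5. The rows of $W^0$ have norm at most $\|X\|\sqrt K/N\le C/\sqrt L$.

If $p\ge Q/N$, use Hebb's rule. Here $\rho\le2p$. By assertion 1) of Lemma 5, for small $\rho_0$, all but at most $pNK$ stabilities are at least $c\delta\sqrt L\ge\kappa$.

Now suppose $p<Q/N$, so that $QN\ge\rho N^2/2$. Put $\tau^2=\delta^2/(4L)$. For each of the $2^{QN}$ values of $O$, independently draw a symmetric matrix $G(O)$ with zero diagonal and independent $\mathcal N(0,\tau^2/N)$ entries above it. Consider the local rule

$$w_{ij}=\langle x_i,x_j\rangle/N+G_{ij}(O).$$

For fixed $X$, let $\mathcal C$ be the symmetric convex set of such matrices $G$ whose rows have norm at most $2\tau$ and which satisfy $|(GX)_{ik}|\le\delta$ for all $i,k$. The row conditions hold together with probability at least $1/2$. Each of the $NK$ slab conditions holds with probability at least $1-2\rho^2$. Repeated use of (F3) gives $\mathbb P(G\in\mathcal C)\ge\frac12e^{-4\rho^2NK}$.

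Shifting the Gaussian density, and using the symmetry of $\mathcal C$ and Jensen's inequality, we obtain for small $\rho_0$

$$\mathbb P(G-\Delta\in\mathcal C)\ge e^{-N\|\Delta\|_F^2/(4\tau^2)}\,\mathbb P(G\in\mathcal C)\ge e^{-\rho N^2/4}\ge e^{-QN/2}.$$

Since $2^{QN}e^{-QN/2}\to\infty$, with probability tending to 1 some $O$ has $G(O)-\Delta\in\mathcal C$. For this $O$, (7) gives $X_{ik}\langle w_i,X^{(k)}\rangle\ge\delta$ for all $i,k$. Also

$$\|w_i\|\le C/\sqrt L+Cr+2\tau\le C/\sqrt L.$$

All stabilities are therefore at least $c\delta\sqrt L\ge\kappa$. By Fubini's theorem, some fixed list $(G(O))_O$ achieves this with probability tending to 1 over $X$. ∎

### Proof of Theorem 2

Apply Lemmas 4 and 5 with $\rho=Q/N$, and fix $X$ and $A$. Let $R=Cr$ be the bound on the rows and columns of $A$, and put $\ell=R\ln N$. The range of $Q$ gives

$$NR^2/Q\le CN^{-b\varepsilon/2}. \tag{17}$$

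Call a quantity *negligible* if it is smaller than every negative power of $N$.

Choose a uniformly random set $S$ of neurons. Let $g$ have independent uniform signs on $S$ and zeros elsewhere. Let $o$ vanish on $S$. For $i\notin S$, let the $o_i$ be conditionally independent signs with means $(Ag)_i/\ell$, clipped to $[-1,1]$. By Hoeffding's inequality, clipping occurs with negligible probability.

Both $g+o$ and $g-o$ are bipolar. The matrix

$$T=(g+o)(g+o)^T-(g-o)(g-o)^T=2(go^T+og^T)$$

has zero diagonal and entries bounded by 2. For $i\ne j$, we have $\mathbb E[o_ig_j]=A_{ij}/(4\ell)$ up to a negligible error. Hence $2\ell\,\mathbb ET=\Delta$ up to a negligible error.

We next bound $TX$. By Hoeffding's inequality, each of the following fails with negligible probability.

1) $|\langle g,X^{(k)}\rangle|\le\sqrt N\ln N$.
2) The vector $f$ with $f_j=\sum_{i\notin S}A_{ij}X_{ik}$ has all its entries bounded by $\ell$. Here we use that $\mathbb Ef=\frac12A^TX^{(k)}=0$ and that the columns of $A$ have norm at most $R$.
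3) $|\langle g,f\rangle|/\ell\le\sqrt N\ln N$. This follows from 2) by conditioning on $S$.
4) $\langle o,X^{(k)}\rangle$ is within $\sqrt N\ln N$ of its conditional mean, which equals $\langle g,f\rangle/\ell$ when there is no clipping.

Thus $|(TX)_{ik}|\le C\sqrt N\ln N$ outside an event of negligible probability, and $|(TX)_{ik}|\le2N$ always.

Take $Q/2$ independent copies $T_1,\dots,T_{Q/2}$, and put $\tilde\Delta=(4\ell/Q)\sum_aT_a$. Apply Hoeffding's inequality to the entries of $T_a$ and, after truncation, to those of $T_aX$. With probability tending to 1, all row norms of $\tilde\Delta-\Delta$ and all entries of $(\tilde\Delta-\Delta)X$ are bounded in modulus by $CR\sqrt{N/Q}\,\ln^3N$. By (17), this is at most $N^{-b\varepsilon/5}$ for large $N$.

Use the vectors $g+o$ as the even reference points and the vectors $g-o$ as the odd ones, and put $\eta=4\ell N/Q$. The matrix (8) is then $N(W^0+\tilde\Delta)$. By (7), $X_{ik}((W^0+\tilde\Delta)X)_{ik}\ge\delta$ for all $i,k$. The rows of $W^0+\tilde\Delta$ have norm at most

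$$2\sqrt{K/N}+Cr+N^{-b\varepsilon/5}\le C/\sqrt{b\ln N}.$$

Hence every stability is at least $c\,\varepsilon\sqrt{b\ln N}$. ∎
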